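# Group feature screening via an adaptive F statistic: error exponents beyond normality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Song and Xie (2019) screened large groups of covariates by their F statistics. For normal errors and group effects of order $n^{1-\kappa}$, they bounded the probability of missing an active group by $O(\exp(-cn^{1/2-\kappa}))$. We propose an adaptive F statistic whose false positive rate is controlled in finite samples for every distribution of iid errors. For large groups whose effects are spread over many observations and exceed an explicit level, it misses an active group with probability at most $\exp(-c'n^{1-2\kappa})$. The error laws need only lie in a weakly compact family, and no moment, eigenvalue or leverage condition is imposed. The constant $c'$ is determined by two information numbers of the errors and a convex program on the design. For smooth error densities, we prove that this constant is the best possible if the density is symmetric or the leverages are asymptotically equal.

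**KEYWORDS** Error exponent; Feature screening; Fisher information; Sure screening property; Ultrahigh dimension

## 1. Introduction

When the number of covariates grows exponentially in a power of the sample size $n$, variable selection is usually preceded by screening. Fan and Lv (2008) showed that marginal correlations can retain all relevant covariates with probability tending to one, and called this the sure screening property. Zhao and Li (2012) tied the screening threshold to a tolerated number of false positives. Procedures that apply to grouped covariates have been based on distance correlation (Li, Zhong, and Zhu 2012), groupwise likelihoods (Kang, Hong, and Li 2017), and the adjusted $R^2$ (Qiu and Ahn 2020).

Song and Xie (2019) considered groups of size proportional to $n$. Suppose that the errors are normal and that the $s$ active groups have noncentral parameters between the orders $n^{1-\kappa}$ and $n^{5/4-\kappa/2}$. Their Theorem 1 bounds the probability that F screening misses some active group by
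$$O\big(s[\exp(-c_1n^{1-2\kappa})+\exp(-c_2n^{3/4-3\kappa/2})+\exp(-c_3n^{1/2-\kappa})]\big).$$
The last term dominates. Their false positive rate is controlled up to an additive $O(n^{-1/2})$, which can far exceed the nominal rate.

The sharp results closest to this problem are of two kinds. Under Gaussian noise, Ingster, Tsybakov, and Verzelen (2010) found detection boundaries, Mukherjee and Sen (2020) found minimax testing exponents, and Butucea et al. (2023) gave necessary and sufficient conditions for group recovery. Under other noise, the theory mainly concerns a fixed significance level. The validity of the F-test is studied by Calhoun (2011), Anatolyev (2012), and Xia et al. (2026). Bennala, Hallin, and Paindaveine (2012) constructed locally optimal rank tests for random effects in balanced panels. In spiked matrix models, transforming the entries replaces the inverse noise variance by the Fisher information (Perry et al. 2018; Chung and Lee 2018). We borrow the idea of transforming the data. Screening, however, requires both error probabilities to be exponentially small, and we allow arbitrary leverages.

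In this article we raise the exponent from $n^{1/2-\kappa}$ to $n^{1-2\kappa}$, with an explicit constant and with finite-sample control of false positives. We drop the normality, moment and eigenvalue conditions. In exchange, the error laws must lie in a weakly compact family, and each effect must be spread over many observations. Some condition of the latter kind is unavoidable. We also prove a lower bound for smooth error densities. It matches the upper bound for all leverages when the density is symmetric, and without symmetry when the leverages are asymptotically equal. In general, the optimal constant depends jointly on the design and the error law, so it cannot be obtained by substituting an effective error variance in the normal theory.

Section 2 defines the procedure and Sec. 3 states its properties. Section 4 gives analytic examples, including a comparison with the original F screening. Section 5 discusses what remains open. The proofs are in the Supplementary material that follows it.

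## 2. Adaptive group screening procedure

Let $Y=(Y_1,\dots,Y_n)^T$, $n\ge4$, be the response, and let $X_1,\dots,X_r$ be the design matrices of $r$ groups. As in Song and Xie (2019), each group has its own regression model,
$$Y=\beta_{0j}\mathbf 1+X_j\beta_j+\epsilon_j. \tag{1}$$
Given $X_j$, the entries of $\epsilon_j$ are iid with an unknown law $G_j$. Probabilities concerning group $j$ are conditional on $X_j$. For instance, (1) holds for all $j$ in a joint linear model with iid observations and independent groups and noise. There $G_j$ includes the contribution of the other active groups, so it need not be normal even if the noise is.

Let $H=\mathrm{Id}-\mathbf 1\mathbf 1^T/n$. Let $\Pi_j$ be the projection onto the column space of $HX_j$, with rank $1\le q_j\le n-2$ and diagonal entries (leverages) $h_{ji}$. Put $a_j=q_j/n$. The original procedure computes
$$F_j=\frac{\|\Pi_jY\|^2/q_j}{\|(H-\Pi_j)Y\|^2/(n-q_j-1)},\qquad \nu_j=\frac{\sqrt{q_j}(F_j-1)}{\tau_j},\qquad \tau_j^2=\frac{2(n-1)}{n-q_j-1}.$$
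It keeps group $j$ if $\nu_j\ge\delta=\Phi^{-1}(1-m/r)$, where $m$ is the tolerated number of false positives.

We make two changes. The first is to reweight the projection. Write $\Sigma^\circ$ for a matrix $\Sigma$ with its diagonal set to zero, and $\|\Sigma\|$, $\|\Sigma\|_F$ for its operator and Frobenius norms. For $t>0$, define
$$V_j(t)=\min\Big\{\|\Sigma^\circ\|_F^2+t\sum_i(\Sigma_{ii}-a_j)^2:\ \Sigma\succeq0,\ \Sigma=\Pi_j\Sigma\Pi_j,\ \operatorname{tr}\Sigma=q_j\Big\}. \tag{2}$$
This strictly convex program has a unique solution $\Sigma=\Sigma_j(t)$. Define a vector $b=b_j(t)$ and a matrix $A=A_j(t)$ by
$$b_i=\Sigma_{ii}-a_j,\qquad g_i=\frac{n\Sigma_{ii}-q_j/(n-1)}{n-2},\qquad A=\Sigma-H\operatorname{diag}(g)H.$$
The matrix $A$ is the U-centered version of $\Sigma^\circ$ (Székely and Rizzo 2014). Deleting diagonal terms is a familiar device in high dimensional testing (Zhong and Chen 2011). When the leverages are equal, $\Sigma=\Pi_j$, $b=0$, and $Y^TAY$ is proportional to the numerator of $F_j-1$.

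The second change is to transform the response. Let $K=\lceil\log n\rceil$. For integers $0\le l\le K^2$ and $z\in\mathbb C^K$, put
$$\psi_{l,z}(y)=\operatorname{Re}\sum_{k=1}^Kz_k\exp(\mathrm iky/2^l).$$
Functions act on vectors entrywise. Let $\mathcal F(Y)$ consist of those $\psi_{l,z}$ with
$$\|H\psi_{l,z}(Y)\|^2/n+\|z\|^2/K\le1.$$
This class is invariant under permutations of $Y$, and its members are bounded by $K$. The procedure has three steps.

1. For each group, solve (2) for all $t\in\mathcal T=\{k/k':1\le k,k'\le K\}$.
2. Compute the score
$$T_j(Y)=\max_{t\in\mathcal T}\ \max_{\psi,\varphi\in\mathcal F(Y)}\frac{\psi(Y)^TA_j(t)\psi(Y)+\sqrt{2t}\,b_j(t)^T\varphi(Y)}{\sqrt{2V_j(t)}}. \tag{3}$$
3. Let $\hat p_j$ be the fraction of permutations $\pi$ with $T_j(Y_\pi)\ge T_j(Y)$, and select $\hat{\mathcal D}=\{j:\hat p_j\le m/r\}$.

For given $t$ and $l$, the maximum over $\psi$ is an eigenvalue problem of size $2K$, and the maximum over $\varphi$ has a closed form. A version without permutations is given after Theorem 1.

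## 3. Property of adaptive group screening

Put $\mu_j=HX_j\beta_j$ and $\lambda_j=\|\mu_j\|^2$. The active set is $\mathcal D=\{j:\lambda_j>0\}$, of size $s$. The design enters the results through
$$e_j(t)=\Big\{\frac{V_j(t)}{q_j(1-a_j)}\Big\}^{1/2},\qquad \theta_j=\frac{\sum_i(h_{ji}-a_j)^2}{q_j(1-a_j)}\in[0,1].$$
We call a group *balanced* if $\theta_j\to0$.

**Lemma 1.** *Fix a group and $t>0$, omit the index $j$, and let $M=\max(t,1/t)$.*

*(a) $(1-\theta+\theta/t)^{-1}\le e(t)^2\le1-\theta+t\theta$.*

*(b) $A$ has zero diagonal, $A\mathbf 1=0$, $b^T\mathbf 1=0$, and $\|A\|_F^2+t\|b\|^2\le V(t)$.*

*(c) $\|\Sigma\|\le M$, $\|b\|_\infty\le M$, and $\|A\|\le2M$.*

*(d) Every $\mu$ in the range of $\Pi$ satisfies*
$$\mu^TA\mu+t\sum_ib_i\mu_i^2\ge\Big(\frac{V(t)}q-\frac{2M}{n-2}\Big)\|\mu\|^2.$$

Fix $0<\kappa<1/2$ and write $d=n^{1/2-\kappa}$. The first condition allows group sizes proportional to $n$, as well as smaller ones.

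**(C1)** There are constants $\gamma>0$ and $\bar a<1$ such that $n^\gamma d^2\le q_j\le\bar an$.

**Lemma 2.** *Let $\pi$ be a uniformly random permutation and fix $x>0$. Uniformly over $y\in\mathbb R^n$ and groups satisfying (C1),*
$$P\{T_j(y_\pi)\ge xd\}\le\exp\{-(x^2/2-o(1))d^2\}.$$

To describe the active groups, we attach two numbers to a law $G$:
$$I(G)=\sup\Big\{\Big(\int\psi'dG\Big)^2:\operatorname{Var}_G\psi\le1\Big\},$$
$$J(G)=\sup\Big\{\Big(\int\varphi''dG\Big)^2:\operatorname{Var}_G\varphi\le1,\ \int\varphi'dG=0\Big\}.$$
The suprema are over bounded functions with two bounded continuous derivatives. The first is a form of Huber's (1964) variational definition of Fisher information, and the second is its analogue of order two.

Both numbers lie in $(0,\infty]$. Indeed, let $\hat G$ be the characteristic function, and for $\omega>0$ choose $y_0$ with $e^{-\mathrm i\omega y_0}\hat G(\omega)\ge0$. The functions $\sin\omega(y-y_0)$ and $\cos\omega(y-y_0)$ give
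$$I(G)\ge\omega^2|\hat G(\omega)|^2,\qquad J(G)\ge\omega^4|\hat G(\omega)|^2. \tag{4}$$

We assume the following for $j\in\mathcal D$.

**(C2)** There are constants $C,C'>0$ such that $\ell_j\le\lambda_j\le n^{C'}$, where $\ell_j=C\tau_j\sqrt{q_j}\,d$.

**(C3)** For every $\eta>0$, $\ \max_{j\in\mathcal D}\lambda_j^{-1}\sum_i\mu_{ji}^2\,1\{\mu_{ji}^2>\eta\lambda_j/\ell_j\}\to0$.

**(C4)** The laws $G_j$ lie in a fixed weakly compact set $\mathcal G$. The constants $I_0,J_0\in(0,\infty)$ satisfy $I(G)\ge I_0$ and $J(G)\ge J_0$ on $\mathcal G$.

When $q_j\asymp n$, we have $\ell_j\asymp n^{1-\kappa}$. Thus (C2) keeps the lower bound of Song and Xie and relaxes their upper bound to any power of $n$. Condition (C3) holds if $\max_i\mu_{ji}^2=o(n^\kappa)\lambda_j/n$ uniformly in $j$. By (4), constants $I_0,J_0$ exist for every weakly compact set, and in particular for every single law.

**Theorem 1.** (Sure Screening Property)

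*(i) For every $n$, design and error law, $P(j\in\hat{\mathcal D})\le m/r$ for each $j\notin\mathcal D$. Hence $E|\hat{\mathcal D}\setminus\mathcal D|\le m$.*

*(ii) Assume that the active groups satisfy (1) and (C1)–(C4), and that $\delta\le cd$ for a constant $c>0$. Put*
$$\mathcal I_j=I_0\,e_j\big(J_0/(2I_0^2)\big)\ \ge\ \min\big(I_0,\sqrt{J_0/2}\big).$$
*Then, uniformly in $j\in\mathcal D$,*
$$P(j\notin\hat{\mathcal D})\le\exp\Big\{-\Big[\tfrac12(C\mathcal I_j-c)_+^2-o(1)\Big]n^{1-2\kappa}\Big\}. \tag{5}$$
*Consequently,*
$$P(\mathcal D\subseteq\hat{\mathcal D})\ge1-s\exp\Big\{-\Big[\tfrac12\big(C\min_{j\in\mathcal D}\mathcal I_j-c\big)_+^2-o(1)\Big]n^{1-2\kappa}\Big\}.$$

For a random design, the probability that (C1)–(C3) fail must also be subtracted in the last display.

The permutations can be avoided. Fix $x>c$ and suppose that all groups satisfy (C1). The proof shows that, for large $n$, the rule $T_j\ge xd$ selects a subset of $\hat{\mathcal D}$ and satisfies (5) with $x$ in place of $c$.

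Condition (C3) cannot simply be removed. Suppose that $\mu_j$ is constant outside one coordinate. Then $Y$ is distributed as an iid sample from a mixture with weights $1-1/n$ and $1/n$, conditioned on an event of probability at least $1/(3n)$. Any rule with property (i) therefore keeps this group with probability at most $3nm/r$, however large $\lambda_j$ is.

For the lower bound, call a density $f$ *smooth* if it is positive and twice continuously differentiable, and if $\rho=f'/f$ and $\chi=f''/f$ satisfy $E_f\exp\{\eta(\rho^2+|\chi|)\}<\infty$ for some $\eta>0$. The normal, logistic, Student and Cauchy densities are smooth. Integration by parts and approximation in $L^2(f)$ give
$$I(f)=E\rho^2,\qquad J(f)=J^+(f)-\frac{(E\rho\chi)^2}{I(f)},\qquad\text{where } J^+(f)=E\chi^2. \tag{6}$$
Let $\Theta_j$ be the set of vectors $\mu$ in the range of $\Pi_j$ such that
$$\ell_j\le\|\mu\|^2\le2\ell_j,\qquad \sum_i\mu_i^2\,1\{|\mu_i|>2/K\}\le4\ell_j/K^2.$$
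Every sequence of effects taken from these sets satisfies (C2) and (C3).

**Theorem 2.** (Lower Bound) *Let $f$ be smooth, let the design be fixed with group $j$ satisfying (C1), and let $\delta=cd$ with $c>0$. Let $\tilde{\mathcal D}$ be any rule, possibly randomized and depending on $f$, such that $P(j\in\tilde{\mathcal D})\le m/r$ whenever $Y_1,\dots,Y_n$ are iid. Put*
$$\mathcal I_j^+=I(f)\,e_j\big(J^+(f)/(2I(f)^2)\big).$$
*Then, for $Y=\mu+\epsilon$ with iid errors of density $f$,*
$$\sup_{\mu\in\Theta_j}P_\mu(j\notin\tilde{\mathcal D})\ge\exp\Big\{-\Big[\tfrac12(C\mathcal I_j^+-c)_+^2+o(1)\Big]n^{1-2\kappa}\Big\}.$$
*If $\limsup C\mathcal I_j^+<c$, the supremum tends to one.*

Apply Theorem 1 with $\mathcal G=\{f\}$, $I_0=I(f)$ and $J_0=J(f)$. If $f$ is symmetric, then $E\rho\chi=0$, so $\mathcal I_j=\mathcal I_j^+$ by (6). If the group is balanced, both constants tend to $I(f)$ by Lemma 1(a). This proves the following.

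**Corollary 1.** *In the setting of Theorem 2, suppose that $f$ is symmetric or that group $j$ is balanced. The minimax probability of missing the group, over $\Theta_j$, is*
$$\exp\Big\{-\Big[\tfrac12(C\mathcal I_j-c)_+^2+o(1)\Big]n^{1-2\kappa}\Big\}.$$
*The procedure of Sec. 2 attains this exponent without knowledge of $f$, $C$ or $\kappa$.*

## 4. Examples

### 4.1. Error laws and designs

For $N(0,\sigma^2)$ errors, $I=\sigma^{-2}$ and $J=2\sigma^{-4}$. Since $e_j(1)=1$, we have $\mathcal I_j=\sigma^{-2}$ for every design.

The laws with second moment at most $\sigma^2$ form a weakly compact set. The functions $k\tanh(y/k)$, $k\to\infty$, show that we may take $I_0=\sigma^{-2}$, and (4) with $\omega=1/\sigma$ allows $J_0=\sigma^{-4}/4$. A variance bound thus yields $\mathcal I_j\ge\sigma^{-2}/\sqrt8$ for all leverages, and the full normal constant for balanced groups.

For standard Cauchy errors, $I=1/2$ and $J=1$. A balanced group has $\mathcal I_j\to1/2$. A group made of the indicators of $q_j$ distinct observations has $\theta_j\to1$, so Lemma 1(a) gives $\mathcal I_j\to1/\sqrt2$. By Corollary 1, groups of equal size and equal noncentral parameter can therefore have different optimal exponents.

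### 4.2. Comparison with the original F screening

**Proposition 1.** *Assume (C1), let $\delta=cd$ with $c>0$, and let the error law be fixed, with variance $\sigma^2\in(0,\infty)$.*

*(a) If the errors are normal and $\lambda_j\ge\ell_j$, then $P(\nu_j<\delta)\le\exp\{-[\frac12(C/\sigma^2-c)_+^2-o(1)]n^{1-2\kappa}\}$.*

*(b) If the errors have a finite fourth moment, $\lambda_j=\ell_j$ and $C/\sigma^2<c$, then $P(\nu_j<\delta)\to1$.*

*(c) If the errors are Student with more than four degrees of freedom and (C2) holds, then $P(\nu_j<\delta)\ge n^{-O(1)}$.*

Part (a) is a routine chi-square calculation. It gives the improved exponent in the normal setting of Song and Xie, without (C3) or any upper bound on $\lambda_j$. Part (c) shows that a moment condition does not give the F statistic an exponential rate.

For Student errors with five degrees of freedom, $I=3/4$ and $\sigma^{-2}=3/5$. Take a balanced group satisfying (C1) and (C3), with $\lambda_j=\ell_j$ and $4c/3<C<5c/3$. F screening loses this group with probability tending to one. The adaptive procedure loses it with probability exponentially small in $n^{1-2\kappa}$.

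## 5. Discussion

Under normal errors, the diagonal and off-diagonal parts of the F statistic are equally informative, and so the leverages do not affect the exponent. Under other errors, the two parts are governed by $J$ and $I$ respectively, and program (2) finds the least favorable allocation of the signal between them.

Some cases remain open. If the errors are asymmetric and the group is also unbalanced, the constants in Theorems 1 and 2 may differ. Theorem 2 requires a smooth density. For groups of size $O(n^{1-2\kappa})$, only the control of false positives is proved. As in other marginal methods, a group is active in the sense of model (1). The power results are asymptotic, and we have not studied the procedure numerically.

## Supplementary material: proofs

We omit the index $j$. We use Hoeffding's inequality, Gaussian concentration for Lipschitz functions, and the basic properties of sub-Gaussian variables (Vershynin 2018). Under (C1),
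$$\tau^2(1-a)/2\to1,\qquad d/\sqrt q\le n^{-\gamma/2},\qquad d^2=o(\ell),\qquad \ell=o(q).$$

### S1. Proof of Lemma 1

(a) We have $\|\Pi^\circ\|_F^2=q(1-a)(1-\theta)$, so the feasible point $\Pi$ gives the upper bound. For the minimizer,
$$q(1-a)=\langle\Sigma-a\,\mathrm{Id},\Pi-a\,\mathrm{Id}\rangle=\langle\Sigma^\circ,\Pi^\circ\rangle+\sum_ib_i(h_i-a).$$
By the Cauchy–Schwarz inequality, the square of the right side is at most $V\cdot q(1-a)(1-\theta+\theta/t)$. This gives the lower bound.

(b) Clearly $A\mathbf 1=0$ and $b^T\mathbf 1=0$. Since $\sum_kg_k=nq/(n-1)$, the $i$th diagonal entry of $H\operatorname{diag}(g)H$ is
$$(1-2/n)g_i+q/\{n(n-1)\}=\Sigma_{ii}.$$
Thus $A$ has zero diagonal. As $A=HAH$, it is orthogonal to $H\operatorname{diag}(g)H$. Hence $\|A\|_F^2=\langle A,\Sigma\rangle=\langle A,\Sigma^\circ\rangle$, and $\|A\|_F\le\|\Sigma^\circ\|_F$.

(c), (d) The gradient of the objective at $\Sigma$ is $2L$, where $L=\Sigma^\circ+t\operatorname{diag}(b)$, and $\langle L,\Sigma\rangle=V$. For a unit vector $u$ in the range of $\Pi$, the matrix $quu^T$ is feasible. First order optimality gives
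$$u^TLu\ge V/q. \tag{7}$$
Since $\langle L,\Sigma\rangle=V$ and $\operatorname{tr}\Sigma=q$, equality holds for every eigenvector of $\Sigma$ with positive eigenvalue. For a leading eigenvector, $0\le\Sigma_{ii}\le\|\Sigma\|$ yields
$$V/q=\|\Sigma\|+(t-1)\sum_i\Sigma_{ii}u_i^2-ta\ge\min(1,t)\|\Sigma\|-ta.$$
By (a), $V/q+ta\le\max(1,t)$. Therefore $\|\Sigma\|\le M$, which implies $\|b\|_\infty\le M$, $\|\Sigma^\circ\|\le M$ and $|g_i-\Sigma_{ii}|\le2M/(n-2)$. Finally, for $u\perp\mathbf 1$,
$$u^TAu=u^T\Sigma^\circ u-\sum_i(g_i-\Sigma_{ii})u_i^2.$$
This gives $\|A\|\le2M$ and, with (7), part (d). ∎

### S2. An exponential moment bound

We need an inequality of Hanson–Wright type that has the exact variance as its leading term and allows a dependent linear part. Related inequalities are due to Bellec (2019) and Skórski (2027), and to Zou et al. (2026) for permutations. The proof uses the classical comparison with Gaussian variables, one coordinate at a time.

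**Lemma 3.** *Let $(\xi_i,\zeta_i)$, $i\le n$, be independent centered pairs with $E\xi_i^2\le1$, $E\zeta_i^2\le1$ and $E\exp\{(\xi_i^2+|\zeta_i|)/K^4\}\le2$. Let $A$ be any symmetric matrix with zero diagonal and $b$ any vector, with $\|A\|+\|b\|_\infty\le n^{-\gamma/3}$. Then, uniformly,*
$$\log E\exp(\xi^TA\xi+b^T\zeta)\le(1+o(1))\big(\|A\|_F^2+\|b\|^2/2\big).$$

*Proof.* Fix $\varepsilon\in(0,1)$.

*Step 1: $b=0$.* Besides the mean and variance conditions, this step uses only $\|A\|=O(n^{-\gamma/3})$ and $E\exp(\xi_i^2/B^2)\le2$, where $B=K^3$. For an absolute constant $L_0\ge1$,
$$Ee^{u\xi_i}\le e^{L_0B^2u^2}\quad(u\in\mathbb R),\qquad Ee^{u\xi_i}\le1+u^2/2+L_0B^3|u|^3\quad(|u|\le1/B).$$
Put $R=B^7$. Let $W_i$ equal $R$ with probability $\varepsilon/R^2$ and $1+\varepsilon$ otherwise, and let $Z_i$ be standard normal, all independent. For large $n$,
$$Ee^{u\xi_i}\le Ee^{W_iu^2/2}=Ee^{u\sqrt{W_i}Z_i}\qquad(u\in\mathbb R). \tag{8}$$
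For $|u|\le u_0=\varepsilon/(2L_0B^3)$, this follows from the second bound and $W_i\ge1+\varepsilon$. For $|u|>u_0$, it follows from the first, because $(R/2-L_0B^2)u_0^2$ is of order $B$ and so exceeds $\log(R^2/\varepsilon)$.

The form $\xi^TA\xi$ is affine in each coordinate. By (8), replacing the $\xi_i$ successively by $\sqrt{W_i}Z_i$ cannot decrease its exponential moment. Given $W$, the resulting Gaussian form has eigenvalues $x_k$ with $\sum x_k=0$ and $|x_k|\le R\|A\|=o(1)$. Its exponential moment is
$$\prod_k(1-2x_k)^{-1/2}\le\exp\Big\{(1+o(1))\sum_kx_k^2\Big\}.$$
With $\alpha_i=\sum_kA_{ik}^2\le\|A\|^2$, we have $\sum x_k^2=\sum_{i,k}A_{ik}^2W_iW_k\le\sum_i\alpha_iW_i^2$. Since $\alpha_iR^2=o(1)$, averaging over $W$ bounds the logarithm of the moment by
$$(1+o(1))\sum_i\alpha_iEW_i^2\le(1+o(1))\{(1+\varepsilon)^2+\varepsilon\}\|A\|_F^2.$$
Letting $\varepsilon\downarrow0$ completes this step.

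*Step 2: general $b$.* Jensen's inequality and Taylor's formula give
$$1\le Ee^{b_i\zeta_i}\le1+b_i^2/2+O(K^{12}|b_i|^3).$$
Tilt the $i$th pair by the density $e^{b_i\zeta_i}/Ee^{b_i\zeta_i}$, and write $\tilde E$ for expectation under the resulting product law. It remains to bound $\log\tilde E\exp(\xi^TA\xi)$.

From $|e^x-1|\le|x|e^{|x|}$ and Hölder's inequality,
$$w_i:=\tilde E\xi_i=O(K^6|b_i|),\qquad \tilde E\xi_i^2\le1+O(K^8|b_i|).$$
Also $\tilde E\exp(\xi_i^2/K^4)\le2$. So Step 1 applies to $\bar\xi=\xi-w$ after division by a factor $1+o(1)$. Write
$$\xi^TA\xi=\bar\xi^TA\bar\xi+2w^TA\bar\xi+w^TAw.$$
Hölder's inequality with exponents $1+\varepsilon$ and $1+1/\varepsilon$ gives
$$\log\tilde Ee^{\xi^TA\xi}\le(1+\varepsilon+o(1))\|A\|_F^2+O_\varepsilon(K^6\|A\|^2\|w\|^2)+\|A\|\|w\|^2.$$
The last two terms are $o(1)\|b\|^2$. Let $\varepsilon\downarrow0$. ∎

### S3. Proof of Lemma 2

Members of $\mathcal F(y)$ have $\|z\|\le\sqrt K$, and $\|\psi_{l,z}-\psi_{l,z'}\|_\infty\le\sqrt K\|z-z'\|$. Hence $\mathcal F(y)$ contains an $n^{-2}$-net, in supremum norm, of size $\exp(O(K^2))$. The net does not depend on $\pi$. For $t\in\mathcal T$, Lemma 1 gives
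$$\|A\|\le2K,\qquad\|b\|_\infty\le K,\qquad V\ge q(1-\bar a)/K.$$
Restricting (3) to the net therefore changes it by $o(1)$. Since $K^2=o(d^2)$, it suffices to prove the bound, uniformly, for the ratio $S$ in (3) at a single triple $(t,\psi,\varphi)$.

Fix $\varepsilon\in(0,1)$. Round the $2n$ numbers $\psi(y_i),\varphi(y_i)$ independently and without bias to adjacent points of $\varepsilon\mathbb Z$. Because $A$ has zero diagonal, the rounded statistic has conditional mean $S$ given $\pi$. By Jensen's inequality, rounding cannot decrease $Ee^{uS}$.

Now condition on the rounding. The rounded pairs take $N=O_\varepsilon(K^2)$ values, and each component has empirical standard deviation at most $1+\varepsilon$. A random permutation of the pairs is distributed as an iid sample from their empirical law, conditioned to reproduce that law. This event has probability at least $(n+1)^{-N}$ (Cover and Thomas 2006, Theorem 11.1.4).

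By Lemma 1(b), centering the iid pairs does not change the statistic. Divide them by $1+\varepsilon$ and apply Lemma 3 with the matrix $u(1+\varepsilon)^2A/\sqrt{2V}$ and the vector $u(1+\varepsilon)\sqrt{t/V}\,b$. For $u=O(d)$, the relevant norms are $O(K^2n^{-\gamma/2})$, as required. We obtain
$$Ee^{uS}\le(n+1)^N\exp\{(1+o(1))(1+\varepsilon)^4u^2/2\}.$$
Here $N\log(n+1)=o(d^2)$. Apply Markov's inequality with $u=xd$ and let $\varepsilon\downarrow0$. ∎

### S4. Proof of Theorem 1

For an inactive group, $Y$ is exchangeable given $X_j$, so $\hat p_j$ is a valid p-value. This proves (i). The lower bound on $\mathcal I_j$ in (ii) follows from Lemma 1(a).

Fix $x>c$. We have $m/r\ge1-\Phi(cd)=\exp\{-(c^2/2+o(1))d^2\}$. By Lemma 2, $T_j\ge xd$ implies $j\in\hat{\mathcal D}$ for large $n$. We therefore bound $P(T_j<xd)$. For uniformity, it suffices to treat an arbitrary sequence of active groups, and we may pass to subsequences.

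*Step 1: rescaling.* Choose an integer $l_0\ge0$ with $\ell\le4^{-l_0}\lambda<4\ell$. By (C2), $l_0=O(K)$. Subtract a constant from the response, divide by $2^{l_0}$, and write the result as $Y=\mu+\epsilon$. By (C3),
$$\ell\le\|\mu\|^2<4\ell,\qquad\sum_i\mu_i^2\min(1,|\mu_i|)=o(\ell). \tag{9}$$
Along a subsequence, the law $G_n$ of the rescaled errors converges weakly to a law $G$. This limit is either a member of $\mathcal G$ scaled by a factor at most one, or the point mass at zero. Such scaling cannot decrease $I$ or $J$, and both are infinite for a point mass. Hence $I(G)\ge I_0$ and $J(G)\ge J_0$.

Consider a trigonometric polynomial in the rescaled response, with bounded coefficients and frequencies in a fixed finite set of dyadic rationals. Up to an irrelevant additive constant, it is a function $\psi_{l,z}$ of the original response, with $l\le K^2$ and $\|z\|=O(1)$ for large $n$.

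*Step 2: choice of transformations.* Let $t_0=J_0/(2I_0^2)$. Fix a rational $t>0$ and $0<I_1<I_0$ with $2tI_1^2<J_0$. Such pairs exist arbitrarily close to $(t_0,I_0)$. For large $n$, $t\in\mathcal T$, and $V=V(t)\asymp q$.

There are trigonometric polynomials $\psi,\varphi$ with dyadic rational frequencies and $G$-variances strictly below one, such that
$$\int\psi'dG=\sqrt{I_1},\qquad\int\varphi'dG=0,\qquad\int\varphi''dG=\sqrt{2t}\,I_1.$$
To construct them, take functions from the definitions of $I(G)$ and $J(G)$ that exceed the two nonzero targets and have variances below one. Multiply by a wide smooth cutoff, extend periodically with a small dyadic fundamental frequency, and take a Fejér mean. Each operation approximates the function and its first two derivatives boundedly and pointwise, so the integrals change arbitrarily little. Subtract a small multiple of $\psi$ from $\varphi$ to restore the middle equality, and then scale both functions down.

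Since $G_n\to G$, there is also $\varphi_n=\varphi-o(1)\psi$ with $\int\varphi_n'dG_n=0$.

The average $n^{-1}\sum_i(\psi(Y_i)-\int\psi\,dG)^2$ bounds the empirical variance of $\psi(Y)$. Its expectation tends to $\operatorname{Var}_G\psi<1$, because $\|\mu\|^2=o(n)$. The same argument applies to $\varphi_n$. By Hoeffding's inequality and $\|z\|^2/K\to0$, both functions are admissible in (3) outside an event of probability $\exp(-c'n)$.

*Step 3: the mean.* Put $w_i=E\psi(Y_i)-\int\psi\,dG_n$ and $\tilde w_i=E\varphi_n(Y_i)-\int\varphi_n\,dG_n$. Taylor's formula gives
$$w_i=\mu_i\int\psi'dG_n+O\big(|\mu_i|\min(1,|\mu_i|)\big),$$
$$\tilde w_i=\frac{\mu_i^2}2\int\varphi_n''dG_n+O\big(\mu_i^2\min(1,|\mu_i|)\big).$$
By (9) and Lemma 1(c), (d),
$$w^TAw+\sqrt{2t}\,b^T\tilde w=I_1\Big(\mu^TA\mu+t\sum_ib_i\mu_i^2\Big)+o(\ell)\ge I_1\ell V/q-o(\ell).$$
After division by $\sqrt{2V}$, the right side is $(CI_1e(t)-o(1))d$.

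*Step 4: the fluctuation.* Let $\xi=\psi(Y)-E\psi(Y)$ and $\zeta=\varphi_n(Y)-E\varphi_n(Y)$. The numerator in (3) equals the mean in Step 3 plus
$$2w^TA\xi+Q,\qquad Q=\xi^TA\xi+\sqrt{2t}\,b^T\zeta.$$
We have $\|Aw\|^2=O(\ell)$. For fixed $\varepsilon>0$, Hoeffding's inequality gives
$$P\big(|2w^TA\xi|>\varepsilon d\sqrt{2V}\big)\le2\exp(-c'\varepsilon^2d^2q/\ell).$$
This is negligible on the scale $d^2$, since $q/\ell\to\infty$.

For a small fixed $\eta>0$ and large $n$, both $\xi_i$ and $\zeta_i$ have variance at most one whenever $|\mu_i|\le\eta$. There are $O(\ell)=o(q)$ other indices. At those indices, divide both variables by a constant that makes their variances at most one, and absorb the constant into $A$ and $b$. The rows of $A$ have bounded norms and the entries of $b$ are bounded, so $\|A\|_F^2+t\|b\|^2$ increases by $o(q)$. Lemma 3 now gives
$$\log E\exp(-uQ/\sqrt{2V})\le(1+o(1))u^2/2\qquad\text{for }u=O(d).$$
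Markov's inequality and Steps 2 and 3 yield
$$P(T_j<xd)\le\exp\{-[\tfrac12(CI_1e(t)-x)_+^2-o(1)]d^2\}.$$
By (2), $V(t)/V(t_0)$ lies between $1$ and $t/t_0$, so $e(t)\to e(t_0)$ uniformly over designs. Letting $(t,I_1,x)\to(t_0,I_0,c)$ proves (5). A union bound completes the proof. ∎

### S5. Proof of Theorem 2

Write $I=I(f)$, $t=J^+(f)/(2I^2)$ and $\Sigma=\Sigma_j(t)$. Fix $\varepsilon\in(0,1/2)$, and put
$$v=(1+\varepsilon)\ell/q=O(n^{-\gamma/2}),\qquad D=(1+2\varepsilon)C\mathcal I_j^+d\asymp d.$$

*Step 1: a path from the null to the alternative.* Let $R(y)$ be the probability that the rule keeps group $j$ when $Y=y$. For $0\le u\le1$, let $Z_u$ be centered normal with covariance $v\{u\Sigma+(1-u)a\,\mathrm{Id}\}$, independent of $\epsilon$. Put $p(u)=ER(Z_u+\epsilon)$.

At $u=0$ the responses are iid, so $p(0)\le m/r\le\exp(-c^2d^2/2)$. If $R=0$ almost everywhere, the theorem is immediate. Otherwise $0<p(u)<1$, since $f>0$.

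Because $f'$ and $f''$ are integrable, $\Psi(z)=ER(z+\epsilon)$ has two bounded continuous derivatives, with
$$\partial_i\partial_k\Psi(z)=E[R(z+\epsilon)\rho(\epsilon_i)\rho(\epsilon_k)]\quad(i\ne k),\qquad \partial_i^2\Psi(z)=E[R(z+\epsilon)\chi(\epsilon_i)].$$
The Gaussian interpolation formula (Vershynin 2018, Sec. 7.2) gives $p'(u)=\frac v2\sum_{i,k}(\Sigma-a\,\mathrm{Id})_{ik}E\,\partial_i\partial_k\Psi(Z_u)$. Thus
$$p'(u)=E[R(Z_u+\epsilon)S],\qquad S=\frac v2\big\{\rho(\epsilon)^T\Sigma^\circ\rho(\epsilon)+b^T\chi(\epsilon)\big\}.$$
Since $E\rho=E\chi=0$, we have $ES=0$. Apply Lemma 3 to $\rho/\sqrt I$ and $\chi/\sqrt{J^+}$, using Lemma 1(c). For $\vartheta$ in any fixed bounded interval and large $n$,
$$\log Ee^{\vartheta S}\le(1+o(1))\vartheta^2v^2I^2V(t)/4\le\vartheta^2D^2/2. \tag{10}$$

*Step 2: a differential inequality.* Jensen's inequality under the density $R/p$, together with $R\le1$, gives
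$$\vartheta p'/p\le\log Ee^{\vartheta S}+\log(1/p).$$
The same argument applies to $1-R$, because $ES=0$. Let $p_*=\min(p,1-p)$ and $\Lambda=\sqrt{2\log(1/p_*)}$. Taking $\vartheta=\pm\Lambda/D$ in (10) shows that $|p'|\le Dp_*\Lambda$, as long as $\Lambda/d$ is below any fixed constant.

Define $\Gamma(u)=\operatorname{sign}(p-1/2)\,(\Lambda-\sqrt{2\log2})$. This function is continuous on $[0,1]$ and has derivative $p'/(p_*\Lambda)$ on $(0,1)$. Choose a constant $M_0>c+1+\sup_nD/d$. For large $n$, the truncation of $\Gamma$ to $[-M_0d,M_0d]$ is then $D$-Lipschitz. Since $\Gamma(0)\le-cd+2$, we get $\Gamma(1)\le D-cd+2$. Therefore
$$1-p(1)\ge\exp\big\{-\tfrac12\big((D-cd)_++4\big)^2\big\}, \tag{11}$$
and $p(1)\to0$ if $D-cd\to-\infty$.

*Step 3: the prior is concentrated on $\Theta_j$.* The vector $\mu=Z_1$ lies in the range of $\Pi$. By Lemma 1(c), it is an $O(\sqrt v)$-Lipschitz image of a standard normal vector. Also $E\|\mu\|^2=(1+\varepsilon)\ell$. Gaussian concentration gives $\ell\le\|\mu\|^2\le2\ell$ outside an event of probability $2\exp(-c'q)$.

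Let $\Delta$ be the Euclidean distance from $\mu$ to the cube $[-1/K,1/K]^n$. Then
$$E\Delta^2\le K^2\sum_iE\mu_i^4=3K^2v^2\sum_i\Sigma_{ii}^2=O(K^2v\ell)=o(\ell/K^2).$$
Gaussian concentration gives $P(\Delta>\sqrt\ell/K)\le\exp(-c'q/K^2)$. Moreover, $\sum_i\mu_i^21\{|\mu_i|>2/K\}\le4\Delta^2$. It follows that
$$\sup_{\mu\in\Theta_j}P_\mu(j\notin\tilde{\mathcal D})\ge1-p(1)-3\exp(-c'q/K^2).$$
By (C1), $q/(K^2d^2)\to\infty$, so the last term is negligible compared with (11). Letting $\varepsilon\downarrow0$ proves the first assertion. For the second, choose $\varepsilon$ so small that $D-cd\to-\infty$. ∎

### S6. Proof of Proposition 1

Put $n'=n-q-1$, $U=\|\Pi Y\|^2$ and $W=\|(H-\Pi)Y\|^2$.

(a) By scaling, assume $\sigma=1$. We may also assume $C>c$. The variables $U\sim\chi_q^2(\lambda)$ and $W\sim\chi^2_{n'}$ are independent. The event $\nu<\delta$ is $U<kW$, where $k=(q+cd\tau\sqrt q)/n'$. For $0<u=o(1)$,
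$$\log Ee^{u(kW-U)}\le ukn'+\frac{n'k^2u^2}{1-2ku}-qu+qu^2-\frac{\ell u}{1+2u}.$$
Since $q+q^2/n'=q\tau^2/2$, the right side is
$$-(C-c-o(1))ud\tau\sqrt q+(1+o(1))u^2q\tau^2/2.$$
Take $u=(C-c)d/(\tau\sqrt q)$ and apply Markov's inequality.

(b) With a finite fourth moment, a quadratic form in the centered errors given by a projection of rank $k$ has variance $O(k)$. Hence $U=\ell+q\sigma^2+O_p(\sqrt q)$ and $W/n'=\sigma^2+O_p(n^{-1/2})$. It follows that $\nu/d\to C/\sigma^2<c$ in probability.

(c) Choose $i$ with $h_i\le a$. The event that $|\epsilon_i|\ge n^{C'+4}$ and $\sum_{k\ne i}\epsilon_k^2\le n^2$ has probability at least $n^{-O(1)}$. On this event,
$$U/\epsilon_i^2\le q/n+O(n^{-3}),\qquad W/\epsilon_i^2\ge n'/n-O(n^{-3}).$$
Thus $F\le1+O(n^{-2})$, and $\nu<\delta$ for large $n$. ∎

## References

Anatolyev, S. 2012. Inference in regression models with many regressors. *Journal of Econometrics* 170:368–82.

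Bellec, P. C. 2019. Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736.

Bennala, N., M. Hallin, and D. Paindaveine. 2012. Pseudo-Gaussian and rank-based optimal tests for random individual effects in large n small T panels. *Journal of Econometrics* 170:50–67.

Butucea, C., E. Mammen, M. Ndaoud, and A. B. Tsybakov. 2023. Variable selection, monotone likelihood ratio and group sparsity. *The Annals of Statistics* 51:312–33.

Calhoun, G. 2011. Hypothesis testing in linear regression when k/n is large. *Journal of Econometrics* 165:163–74.

Chung, H. W., and J. O. Lee. 2018. Weak detection in the spiked Wigner model. arXiv:1809.10827.

Cover, T. M., and J. A. Thomas. 2006. *Elements of information theory*. 2nd ed. Wiley.

Fan, J., and J. Lv. 2008. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* 70:849–911.

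Huber, P. J. 1964. Robust estimation of a location parameter. *The Annals of Mathematical Statistics* 35:73–101.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen. 2010. Detection boundary in sparse regression. *Electronic Journal of Statistics* 4:1476–526.

Kang, J., H. G. Hong, and Y. Li. 2017. Partition-based ultrahigh-dimensional variable screening. *Biometrika* 104:785–800.

Li, R., W. Zhong, and L. Zhu. 2012. Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107:1129–39.

Mukherjee, R., and S. Sen. 2020. On minimax exponents of sparse testing. arXiv:2003.00570.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra. 2018. Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics* 46:2416–51.

Qiu, D., and J. Ahn. 2020. Grouped variable screening for ultra-high dimensional data for linear model. *Computational Statistics & Data Analysis* 144:106894.

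Skórski, M. 2027. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

Song, W. C., and J. Xie. 2019. Group feature screening via the F statistic. *Communications in Statistics - Simulation and Computation*. doi:10.1080/03610918.2019.1691223.

Székely, G. J., and M. L. Rizzo. 2014. Partial distance correlation with methods for dissimilarities. *The Annals of Statistics* 42:2382–412.

Vershynin, R. 2018. *High-dimensional probability*. Cambridge University Press.

Xia, L., O. Y. Feng, Y. Feng, M. Xu, and R. J. Samworth. 2026. Is the regression F-test doubly robust? arXiv:2609.39905.

Zhao, S. D., and Y. Li. 2012. Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *Journal of Multivariate Analysis* 105:397–411.

Zhong, P.-S., and S. X. Chen. 2011. Tests for high-dimensional regression coefficients with factorial designs. *Journal of the American Statistical Association* 106:260–74.

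Zou, M., J. Xu, P. Ding, and F. Han. 2026. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
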